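# SLIFT: Sketched Lifting for Full Fisher Preconditioning in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural-gradient step solves a linear system in a $d\times d$ Fisher matrix. Storing the matrix takes quadratic memory, while stable iterative solvers revisit the data about $\sqrt\kappa$ times, where $\kappa$ is the condition number. We show that both costs can be avoided at once. Let $L=\log(Nd\kappa/\varepsilon)$ for $N$ examples and accuracy $\varepsilon$. For every memory budget of $S\ge CdL$ bits, our algorithm **SLIFT** computes the natural-gradient step and the log-determinant of the Fisher matrix in $O(1+d^2L/S)$ passes. No Kronecker, low-rank or spectral structure is assumed. In particular, $d^{2-\delta}$ bits and $\widetilde O(d^\delta)$ passes solve every polynomially conditioned least-squares problem. For the log-determinant, we prove that the tradeoff is optimal up to a constant factor. For real quadratics, we obtain $O(d+d^3L/S)$ gradient queries. The algorithm computes a few low-order digits for many right-hand sides, and converts them into high-order digits through a random lattice.

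## 1. Introduction

Memory shapes the design of large-scale optimizers. Muon [1] keeps a momentum matrix, and K-FAC [2] and Shampoo [3] keep two Kronecker factors. FISMO, due to Xu, Yan and Zhang [4], fits such factors to the Fisher matrix in log-det divergence and orthogonalizes in the resulting metric.

The ideal behind FISMO is the natural-gradient step for the damped empirical Fisher matrix,
$$x^\star=F^{-1}g,\qquad F=\frac1N\sum_{i=1}^N a_ia_i^\top+\mu I, \tag{1}$$
where the $a_i\in\mathbb R^d$ are per-example gradients. The authors of [4] motivate their approximation by a dichotomy between cheap updates and updates that use the full geometry. The same computation underlies least squares and the Gauss–Newton method.

The classical algorithms support that dichotomy. One can store $F$ and finish in one pass, or store a few vectors and make about $\sqrt\kappa$ passes. Conjugate gradients terminates after $d$ steps in exact arithmetic, but rounding destroys this guarantee [5]. This leads to the following question.

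> **With far fewer than $d^2$ bits of memory, how many passes over the data does it take to use the full Fisher geometry, however ill-conditioned it is?**

We show that about $d^2/S$ passes suffice with $S$ bits. This is the number of passes needed just to write out $F$ one memory-load at a time. The method perturbs the system so that low-order digits of its solutions are cheap to compute, and then recovers the real solution from a small sketch of those digits.

### 1.1 Main Contributions

- **A pass–memory tradeoff.** The step (1) and $\ln\det F$ can be computed in $O(1+d^2L/S)$ passes (Theorem 5.2). A leading eigenvector costs only logarithmic factors more, with no eigengap assumption (Corollary 5.5).
- **Optimality for the log-determinant.** A lower bound for all randomized algorithms matches the entire tradeoff up to a constant (Theorem 6.1).
- **Nearly optimal gradient complexity in subquadratic memory.** Every polynomially conditioned real quadratic can be minimized with $d^{2-\delta}$ bits and $\widetilde O(d^{1+\delta})$ gradients. For fixed-point coefficients, $O(d)$ gradients and $O(1)$ working-precision vectors suffice (Theorem 5.3).

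When $N$, $\kappa$ and $1/\varepsilon$ are polynomial in $d$, the comparison is as follows, up to logarithms.

| Method | Memory | Passes |
|---|---|---|
| Store and factor $F$ | $d^2$ | $1$ |
| Accelerated gradient descent | $d$ | $\sqrt\kappa$ |
| Liu, Nguyen and Yang [6] | $d$ | $d^2$ |
| SLIFT | any $S\in[d,d^2]$ | $d^2/S$ |

**Notation.** For vectors, $\|\cdot\|$ is the maximum norm. For matrices it is the induced norm, the largest absolute row sum. We write $\|\cdot\|_2$ for the Euclidean and spectral norms. Rounding and reduction modulo $p$ act entrywise, with residues in $\{0,\dots,p-1\}$. The letter $\ell$ always denotes a prime, and $C$ a sufficiently large absolute constant. Throughout, $d\ge16$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$.

## 2. Related Work

**Memory-Constrained Optimization.** Woodworth and Srebro [7] asked how memory affects oracle complexity. Polynomial tradeoffs are now known for nonsmooth convex functions [8, 9]. Sharan, Sidford and Valiant [10] asked for the tradeoff in regression when stored examples can be reread. Dagan, Kur and Shamir [11] showed that one pass requires $\Omega(d^2)$ bits. For real quadratics, $\Omega(d)$ gradients are needed even with unlimited memory [12]. The condition-number lower bounds of [13] concern dimensions larger than the number of products, so they do not conflict with our results.

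**Arithmetic Methods for Linear Systems.** The closest linear-space result we know is [6]. It solves integer systems with $\widetilde O(d^2)$ matrix–vector products and no assumption on $\kappa$. Our digit recurrence is Dixon's $p$-adic lifting [14]. Trading iterations for two-sided block projections is the idea of block Wiedemann methods [15, 16], and our lattice is an integer analogue of their matrix generator. Over the reals, block Krylov solvers [17] need precision proportional to their depth, which brings their memory back to $d^2$. Random perturbations and right-hand sides were used to expose integer determinants in [18].

We also recall, but could not consult, a 2026 preprint of Kelner that solves sparse systems in $\widetilde O(d\cdot\mathrm{nnz})$ bit operations. It may use a perturbation like that of Section 4.1. We therefore claim no priority for that device or for the running time at constant block width. The new ingredient here is the reconstruction at arbitrary width in Sections 4.2 and 4.3, which yields the full tradeoff.

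## 3. Preliminaries

**The Streaming Model.** A pass presents fixed real vectors $a_1,\dots,a_N$ with $\|a_i\|_2\le1$, one at a time and in any order. In (1), we assume $0\le\mu\le1$, $F\succeq I/\kappa$ and $\|g\|_2\le1$. For least squares, $g=\frac1N\sum_i b_ia_i$ is accumulated in one extra pass.

**The Gradient Model.** An oracle returns gradients of $f(x)=\frac12x^\top Fx-g^\top x$, where $I/\kappa\preceq F\preceq I$ and $\|g\|_2\le1$.

In both models, memory is the number of bits retained between consecutive examples or queries. Our upper bounds count stored random bits.

**Integer Products.** Appendix E reduces both models, by rounding, to the following setting.

**Assumption 3.1.** Let $p=2^L\ge2^{10}d$ with $L$ an integer, and let $16\le r\le d$. The matrix $B\in\mathbb Z^{d\times d}$ and the vector $c\in\mathbb Z^d$ satisfy
$$\|B\|,\ \|B^\top\|,\ \|B^{-1}\|,\ \|c\|\le p.$$
The vector $c$ is given. The matrix is accessed through *products* $X\mapsto BX$ with $X\in\{0,\dots,p-1\}^{d\times r}$.

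## 4. Theoretical Framework

### 4.1 A Perturbation with Cheap Digits

Let $T=(t_{i-j})$ be a Toeplitz matrix whose $2d-1$ parameters are independent and uniform in $\{0,\dots,p^7-1\}$. Define
$$M=I+pT+p^{14}B,\qquad \Delta=|\det M|. \tag{2}$$
Over the reals, $M$ is almost a multiple of $B$. Modulo $p$, it is the identity.

**Lemma 4.1.** We have $\|M\|,\|M^\top\|\le2p^{15}$, $\|M^{-1}\|\le2p^{-13}$ and $\Delta\le p^{16d}$. Moreover,
$$\|p^{14}M^{-1}c-B^{-1}c\|\le2p^{-2},\qquad \big|\ln(\Delta/p^{14d})-\ln|\det B|\big|\le p^{-3}.$$

The proof is in Appendix B. Next, draw $U\in\mathbb Z^{d\times2r}$ and $V_0\in\mathbb Z^{d\times r}$ with independent entries uniform in $\{0,\dots,p^{18}-1\}$. Put
$$V=V_0+p^{22}ce_1^\top,\qquad\text{so that}\quad\|V\|\le2p^{23}.$$
Starting from $R_0=V$, iterate
$$X_i=R_i\bmod p,\qquad R_{i+1}=(R_i-MX_i)/p. \tag{3}$$
The division is exact because $M\equiv I\pmod p$. Each step costs one product, and telescoping gives
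$$V=M\sum_{i<K}p^iX_i+p^KR_K. \tag{4}$$

The $X_i$ are the low-order $p$-adic digits of $M^{-1}V$. For a fraction with a large denominator, a few such digits do not determine the real value. For an integer of known size, they do. We therefore consider the *relation lattice*
$$\Lambda=\{y\in\mathbb Z^r: M^{-1}Vy\in\mathbb Z^d\}.$$
If $y\in\Lambda$ is almost parallel to $e_1$, then $M^{-1}Vy$ is an integer vector that approximates a known multiple of $B^{-1}c$. Two questions remain.

- **[Q1]** Does $\Lambda$ contain such a vector with only $O(d/r)$ digits per entry?
- **[Q2]** Can it be recognized without storing the matrices $X_i$?

### 4.2 The Relation Lattice

Set $k_0=\lceil16d/r\rceil+1$, and define the lattices
$$\Gamma_U=\mathbb Z^{2r}+U^\top M^{-1}\mathbb Z^d,\qquad \Gamma_V=\mathbb Z^r+V^\top M^{-\top}\mathbb Z^d.$$

**Theorem 4.2 (Geometry of the relation lattice).** With probability at least $0.99$, all of the following hold.

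(a) Every nonzero vector $v$ of $\Gamma_U$ or $\Gamma_V$ satisfies $\|v\|\ge p^{-k_0}$.

(b) If $y\in\mathbb Z^r$ and $U^\top M^{-1}Vy\in\mathbb Z^{2r}$, then $y\in\Lambda$.

(c) The index of $\Lambda$ in $\mathbb Z^r$ is $\Delta$.

(d) Every point of $\mathbb R^r$ is within Euclidean distance $p^{k_0+1}$ of $\Lambda$.

The proof is in Appendix B. Part (d) answers [Q1]: the $O(d)$ digits of $\Delta$ are spread evenly over $r$ directions.

### 4.3 The Membership Test

Fix an integer $k\ge k_0$ and put $K=3k+37$. The *sketch* is
$$\bar Z=\sum_{i<K}p^i\,U^\top X_i\in\mathbb Z^{2r\times r}.$$
Call $y\in\mathbb Z^r$ **accepted** if $\|y\|\le p^{k+7}$ and some $z\in\mathbb Z^{2r}$ satisfies
$$z\equiv\bar Zy\pmod{p^K},\qquad\|z\|\le p^{2k+36}. \tag{5}$$

**Theorem 4.3 (Exact recognition).** On the event of Theorem 4.2, the accepted vectors are exactly the $y\in\Lambda$ with $\|y\|\le p^{k+7}$. Each has a witness $z$ in (5) with $\|z\|\le p^{k+36}$.

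The proof is in Appendix C.

**Remark 4.4.** This answers [Q2]. For $k=k_0$, all the $X_i$ together occupy $\Theta(d^2L)$ bits. The sketch occupies only $O(r^2KL)=O(drL)$ bits.

## 5. SLIFT Algorithm

### 5.1 Algorithm Design

> **Algorithm 1: SLIFT**
>
> **Input:** $c$, product access to $B$, and an integer $k\ge k_0$.
>
> 1. Draw $T$, $U$ and $V$.
> 2. Run (3) for $K=3k+37$ steps, keeping only the current residual and the sketch.
> 3. Find an accepted $y$ with $\|y-p^{k+6}e_1\|\le p^{k+1}$. Report failure if there is none.
> 4. Write $y=\sum_i p^iy_i$ with signed digits $\|y_i\|<p$, where $y_i=0$ for $i>k+6$. Set $\rho_0=0$. For $i=0,\dots,k+16$, compute
> $$\xi_i=(\rho_i+Vy_i)\bmod p,\qquad \rho_{i+1}=(\rho_i+Vy_i-M\xi_i)/p.$$
> 5. Let $\omega$ be the residue of $\sum_{j=0}^4p^j\xi_{k+12+j}$ modulo $p^5$ with entries of least absolute value. **Output** $\hat x=\omega/p^2$.
> 6. If the determinant is wanted, let $\hat\Delta$ be the gcd of $\det[y^{(1)},\dots,y^{(r)}]$ over all $r$-tuples of accepted vectors. **Output** $\ln(\hat\Delta/p^{14d})$, rounded to within $p^{-2}$.

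**Two Lifting Phases.** Steps 2 and 3 find a right-hand side $Vy$ that is almost proportional to $c$ and has an integer solution. Step 4 generates that solution digit by digit. Only its five leading digits are kept.

**Offline Reconstruction.** Steps 3 and 6 use only the sketch and make no access to the data. Exhaustive search performs both within the memory budget. Proposition 5.4 gives a faster implementation of Step 3.

### 5.2 Complexity Analysis

**Theorem 5.1 (Integer systems).** Under Assumption 3.1, Algorithm 1 with $k=k_0$ uses $O(d/r)$ products and $O(drL)$ bits, including scratch space. With probability at least $0.99$, it satisfies $\|\hat x-B^{-1}c\|\le1/p$ and returns $\ln|\det B|$ to within $1/p$.

The proof is in Appendix D. The following consequences are proved in Appendix E.

**Theorem 5.2 (Main tradeoff).** In the streaming model, let $L=\log_2(Nd\kappa/\varepsilon)$ and $S\ge CdL$. There is an algorithm with $S$ bits of memory that makes
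$$O\!\left(1+\frac{d^2L}{S}\right)$$
passes. With probability at least $0.99$, it returns $\hat x$ with $\|\hat x-F^{-1}g\|_2\le\varepsilon$, together with $\ln\det F$ to within $\varepsilon$.

**Theorem 5.3 (Gradient queries).** In the gradient model, let $L=\log_2(d\kappa/\varepsilon)$. The minimizer can be found to Euclidean accuracy $\varepsilon$, with probability at least $0.99$, at the following costs.

(a) For arbitrary real $F,g$ and any $S\ge CdL$: $S$ bits and $O(d+d^3L/S)$ queries.

(b) For $F,g$ with entries in $2^{-m}\mathbb Z$: $O(d(L+m))$ bits and $O(d)$ queries, made at points with $O(L+m)$-bit entries.

**Proposition 5.4 (Running time).** If $r^2\le dL$, the vector $\hat x$ of Theorem 5.1 can be computed in time polynomial in $d$ and $L$. This still takes $O(d/r)$ products, with $O(drL)$ bits retained between them.

**Corollary 5.5 (Leading eigenvector).** Let $\mu=0$, with no lower bound on $F$. Put $L=\log_2(Nd/\varepsilon)$ and let $S\ge CdL$. With $S$ bits and $O\big((1+d^2L/S)L^3\big)$ passes, one can find a unit vector $v$ with $v^\top Fv\ge\lambda_{\max}(F)-\varepsilon$, with probability at least $2/3$.

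**Remarks.** Proposition 5.4 gives a polynomial-time solver at the stated tradeoff for $S$ up to about $d^{3/2}$. Beyond that point, one may increase the word length. For $d^{1/3}\le P\le d^{1/2}$, take $r\approx d/P$ and $L\gtrsim d/P^2$. This gives a polynomial-time solver with $O(P)$ passes and $\widetilde O(d^3/P^3)$ bits.

## 6. Further Discussion on SLIFT: A Lower-Bound Perspective

The log-determinant is a term of the divergence that FISMO uses to measure its Kronecker approximation. For this quantity, Theorem 5.2 cannot be improved.

**Theorem 6.1 (Optimality).** Let $N=2d$, $\mu=0$, $\kappa=4d$ and $\varepsilon\le(4d)^{-16}$. Suppose a randomized $P$-pass algorithm with $S$ bits returns $\ln\det F$ to within $\varepsilon$ with probability at least $2/3$. Then $PS=\Omega(d^2\log(1/\varepsilon))$. Consequently, for every $S\ge Cd\log(1/\varepsilon)$, the optimal number of passes is
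$$\Theta\!\left(1+\frac{d^2\log(1/\varepsilon)}{S}\right).$$

The proof, in Appendix F, is a reduction to the classical discrepancy bound for inner products [19].

The results have three limitations.

- We do not prove a matching lower bound for solving a single system. The bound of [11] covers only the one-pass end of the tradeoff.
- For $r^2>dL$, our implementation of Step 3 takes exponential time. So does Step 6 as written.
- The method needs repeated access to the same data and has large constants. It is a complexity result, not a practical training method.

## 7. Conclusions

Using the full Fisher matrix requires neither quadratic memory nor a number of passes polynomial in the condition number. With $S$ bits, $\widetilde O(d^2/S)$ passes suffice for natural-gradient steps, least squares, leading eigenvectors and log-determinants. For the last problem the tradeoff is optimal. The main open problems are a matching lower bound for linear systems and a polynomial-time reconstruction at every width.

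## References

[1] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[2] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[3] V. Gupta, T. Koren and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

[4] C. Xu, W. Yan and Y.-J. A. Zhang. FISMO: Fisher-structured momentum-orthogonalized optimizer. arXiv:2601.21750, 2026.

[5] C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. SODA, 2018.

[6] Y. Liu, H.-A. Nguyen and J. Yang. Numerical linear algebra in linear space. Preprint, 2025.

[7] B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.

[8] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

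[9] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[10] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[11] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[12] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[14] J. D. Dixon. Exact solution of linear equations using $p$-adic expansions. Numerische Mathematik 40, 1982.

[15] D. Coppersmith. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. Mathematics of Computation 62, 1994.

[16] E. Kaltofen and G. Villard. On the complexity of computing determinants. Computational Complexity 13, 2004.

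[17] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. SODA, 2021.

[18] W. Eberly, M. Giesbrecht and G. Villard. On computing the determinant and Smith form of an integer matrix. FOCS, 2000.

[19] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing 17, 1988.

[20] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Mathematische Annalen 296, 1993.

[21] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica 6, 1986.

[22] D. Garber et al. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

## Appendix A. Preliminary Theorems on Lattices

The dual of a full-rank lattice consists of the vectors whose inner product with every lattice vector is an integer.

**Theorem A.1 (Banaszczyk [20]).** Let $\Lambda\subset\mathbb R^n$ have full rank. Suppose every nonzero vector of its dual has Euclidean length at least $\delta$. Then every point of $\mathbb R^n$ is within Euclidean distance $n/\delta$ of $\Lambda$.

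**Theorem A.2 (Babai [21]).** Given a rational basis of a full-rank lattice in $\mathbb R^n$ and a rational target, one can find in polynomial time a lattice point whose Euclidean distance to the target is at most $2^{n/2}$ times the minimum.

We also use three standard consequences of the Smith normal form.

- The index of a full-rank sublattice of $\mathbb Z^r$ is the gcd of the $r\times r$ minors of any generating set.
- A finite abelian group with $r$ generators has fewer than $\ell^r$ elements of order $\ell$.
- If $M$ has corank $s$ modulo $\ell$, then $\mathbb Z^d/M\mathbb Z^d$ has fewer than $\ell^s$ subgroups of index $\ell$.

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Write $M=p^{14}(B+E)$ with $E=p^{-14}(I+pT)$. Then $\|E\|,\|E^\top\|\le dp^{-6}\le p^{-5}$. This gives the bounds on $\|M\|$ and $\|M^\top\|$, and hence $\Delta\le\|M\|^d\le p^{16d}$.

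Since $\|B^{-1}E\|\le p^{-4}$, the Neumann series gives $\|(B+E)^{-1}\|\le2p$. Therefore $\|M^{-1}\|\le2p^{-13}$, and
$$\|(B+E)^{-1}c-B^{-1}c\|\le\|(B+E)^{-1}\|\,\|E\|\,\|B^{-1}c\|\le2p^{-2}.$$
Every eigenvalue of $B^{-1}E$ has modulus at most $p^{-4}$. Thus $\big|\ln|\det(I+B^{-1}E)|\big|\le2dp^{-4}\le p^{-3}$. ∎

**Lemma B.1 (Small corank).** With probability at least $1-2^{-8}$, the matrix $M$ has corank at most $8$ modulo every prime.

*Proof.* Modulo $2$, the matrix $M$ is the identity.

*Odd primes $\ell\le p^3$.* Suppose first that the Toeplitz parameters are uniform modulo $\ell$. Let $v\in\mathbb F_\ell^d$ be nonzero, with first nonzero coordinate $j$. Entry $i$ of $Tv$ is $t_{i-j}v_j$ plus terms involving parameters of smaller index. Hence $Tv$ is uniform, and so is $Mv$.

The expected number of nonzero kernel vectors is therefore below $1$. By Markov's inequality, corank at least $9$ has probability at most $1/(\ell^9-1)$. The actual parameters are within total variation $2d\ell/p^7$ of uniform modulo $\ell$. Summing over these primes, the failure probability is at most $2^{-14}+2d/p\le2^{-14}+2^{-9}$.

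*Primes $\ell>p^3$.* Put $M_0=M-pt_0I$ and $\chi(t)=\det(M_0+tI)$. Let $D$ be the discriminant of $\chi$. It is a polynomial of degree at most $d(d-1)$ in the parameters $t_j$, $j\ne0$.

Its homogeneous part of that degree is the discriminant of the characteristic polynomial of $p(T-t_0I)$. This part is nonzero, because the cyclic shift is a Toeplitz matrix with zero diagonal and distinct eigenvalues. By the Schwartz–Zippel lemma, $\Pr(D=0)\le d^2/p^7$.

Condition on the off-diagonal parameters, with $D\ne0$. The roots of $\chi$ have modulus at most $2p^{15}$, so $|D|\le p^{16d^2}$. Thus $D$ has at most $6d^2$ prime factors above $p^3$.

If $M$ has corank at least $2$ modulo $\ell$, then $pt_0$ is a multiple root of $\chi$ modulo $\ell$, and so $\ell\mid D$. For each such $\ell$, at most $d$ residues of $t_0$ give a root. Each residue has probability at most $1/\ell+p^{-7}\le2p^{-3}$. These primes therefore contribute at most $12d^3/p^3$.

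All the failure probabilities sum to less than $2^{-8}$. ∎

Define $G=\mathbb Z^d/M\mathbb Z^d$ and $G'=\mathbb Z^d/M^\top\mathbb Z^d$. Both groups have odd order $\Delta$.

**Lemma B.2 (Near uniformity).** Fix $T$. Reduce the columns of $V$ in $G$ and those of $U$ in $G'$. Their joint law has density at most $2$ with respect to the uniform law.

*Proof.* As $w$ ranges over one coset of $M\mathbb Z^d$, the sets $w+M[0,1)^d$ are disjoint and have volume $\Delta$. If $w$ lies in a given cube of side $p^{18}$, its set lies in the concentric cube of side $p^{18}+4p^{15}$.

A column of $V$ thus falls in any given coset with probability at most $(1+4p^{-3})^d/\Delta$. The same holds for $U$, with $M^\top$ in place of $M$. The $3r\le3d$ columns are independent, so the joint density is at most $\exp(12d^2/p^3)\le2$. ∎

*Proof of Theorem 4.2.* Fix $T$ satisfying Lemma B.1. Properties (a)–(c) depend only on the residues in Lemma B.2, so we first take those residues to be uniform.

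Let $w\in M^{-1}\mathbb Z^d/\mathbb Z^d$ have order $m$. The map $u\mapsto u^\top w\bmod1$ is a homomorphism from $G'$ onto $\frac1m\mathbb Z/\mathbb Z$. Hence
$$U^\top w\bmod1\ \text{ is uniform on }\ \left(\tfrac1m\mathbb Z/\mathbb Z\right)^{2r}. \tag{6}$$

**Part (a).** Put $\delta=p^{-k_0}$. If $\mathbb Z^{2r}+U^\top w$ contains a nonzero vector of norm below $\delta$, then $m>1/\delta$. For such $m$, each coordinate in (6) is within $\delta$ of an integer with probability at most $(2\delta m+1)/m\le3\delta$.

A union bound over the $\Delta$ classes $w$ bounds the failure probability for $\Gamma_U$ by
$$\Delta(3\delta)^{2r}\le\Delta(3\delta)^r\le(3/p)^r.$$
The same argument with $V$ and $M^\top$ gives the bound $\Delta(3\delta)^r\le(3/p)^r$ for $\Gamma_V$.

**Part (b).** Condition on $V$. Let $H$ be the subgroup of $M^{-1}\mathbb Z^d/\mathbb Z^d$ generated by the $r$ columns of $M^{-1}V$. If (b) fails, the map $w\mapsto U^\top w\bmod1$ has a nontrivial kernel on $H$. That kernel contains an element of some prime order $\ell$.

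There are fewer than $\ell^r$ such elements in $H$. By (6), each maps to zero with probability $\ell^{-2r}$. The failure probability is at most $\sum_\ell\ell^{-16}<2^{-15}$.

**Part (c).** The lattice $\Lambda$ is the kernel of the map $y\mapsto Vy$ from $\mathbb Z^r$ to $G$. Its index is therefore $\Delta$, unless all columns of $V$ lie in a subgroup of some prime index $\ell\ge3$. There are fewer than $\ell^8$ such subgroups for each $\ell$. The failure probability is at most $\sum_{\ell\ge3}\ell^{8-r}<2^{-12}$.

Doubling these bounds by Lemma B.2 and adding $2^{-8}$ gives a total below $0.01$.

**Part (d).** A vector $y$ is in the dual of $\Gamma_V$ exactly when $y\in\mathbb Z^r$ and $M^{-1}Vy\in\mathbb Z^d$. So $\Lambda$ and $\Gamma_V$ are dual to each other. By (a) and Theorem A.1, every point is within distance $rp^{k_0}\le p^{k_0+1}$ of $\Lambda$. ∎

## Appendix C. Proof of Theorem 4.3

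Put $Z=U^\top M^{-1}V$. Lemma 4.1 gives
$$\|M^{-1}V\|\le4p^{10},\qquad\|Z\|\le4dp^{28}\le p^{29}. \tag{7}$$
Let $y\in\mathbb Z^r$ satisfy $\|y\|\le p^{k+7}$. Then $\|Zy\|\le p^{k+36}$.

**Lattice vectors are accepted.** Suppose $w=M^{-1}Vy$ is integral. By (4),
$$M\Big(w-\sum_{i<K}p^iX_iy\Big)\equiv0\pmod{p^K}.$$
Since $\det M$ is odd, $M$ is invertible modulo $p^K$. Hence $w\equiv\sum_{i<K}p^iX_iy\pmod{p^K}$. The integer vector $z=U^\top w=Zy$ therefore satisfies (5), with $\|z\|\le p^{k+36}$.

**Accepted vectors lie in the lattice.** Suppose $z=\bar Zy+p^Ku$ with $u\in\mathbb Z^{2r}$ and $\|z\|\le p^{2k+36}$. By (4), $Z=\bar Z+p^KU^\top M^{-1}R_K$. Consequently,
$$p^{-K}(z-Zy)=u-U^\top M^{-1}R_Ky\in\Gamma_U.$$
This vector has norm at most $2p^{2k+36-K}=2p^{-k-1}<p^{-k_0}$. By Theorem 4.2(a), it is zero. So $Zy=z$ is integral, and Theorem 4.2(b) gives $y\in\Lambda$. ∎

## Appendix D. Proof of Theorem 5.1

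We work on the event of Theorem 4.2. The correctness argument holds for every $k\ge k_0$.

**The search succeeds.** Theorem 4.2(d) gives a vector of $\Lambda$ within $p^{k_0+1}$ of $p^{k+6}e_1$. By Theorem 4.3, it is accepted. The same theorem shows that any $y$ found in Step 3 lies in $\Lambda$. Thus $w=M^{-1}Vy$ is integral, and (7) gives $\|w\|\le8p^{k+16}$.

**The leading digits are correct.** Telescoping Step 4 gives
$$Vy=M\sum_{i\le k+16}p^i\xi_i+p^{k+17}\rho_{k+17}.$$
As in Appendix C, this implies $w\equiv\sum_i p^i\xi_i\pmod{p^{k+17}}$. Therefore
$$\lfloor w/p^{k+12}\rfloor\equiv\sum_{j=0}^4p^j\xi_{k+12+j}\pmod{p^5}.$$
The left side has norm at most $8p^4+1<p^5/2$, so it equals $\omega$. Hence $\|\hat x-w/p^{k+14}\|\le p^{-2}$.

**The solution is accurate.** We have $w/p^{k+14}=p^{14}M^{-1}c'$, where
$$c'=\frac{Vy}{p^{k+28}}=c+\frac{V_0e_1}{p^{22}}+\frac{V(y-p^{k+6}e_1)}{p^{k+28}}.$$
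Thus $\|c'-c\|\le3p^{-4}$. Lemma 4.1 now gives
$$\|\hat x-B^{-1}c\|\le p^{-2}+6p^{-3}+2p^{-2}\le1/p.$$

**The determinant is accurate.** Given any vector of $\Lambda$, place points at spacing at most $1$ on the segment joining it to $0$. Replace each interior point by a nearest lattice point. By Theorem 4.2(d), consecutive differences have norm at most $2p^{k_0+1}+1\le p^{k+7}$.

The accepted vectors therefore generate $\Lambda$. So $\hat\Delta$ is the index of $\Lambda$, which is $\Delta$ by Theorem 4.2(c). By Lemma 4.1, the output of Step 6 has error at most $p^{-3}+p^{-2}\le1/p$.

**Resources.** Take $k=k_0$. The algorithm makes $K+k+17=4k+54=O(d/r)$ products.

By induction, the entries of $R_i$ are at most $2p^{23}$ in absolute value, and $\|\rho_i\|\le p^{24}$. So $T$, $U$, $V$, the current residual and the current digits fit in $O(drL)$ bits. The sketch has $2r^2$ entries of $O(kL)$ bits each.

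The searches hold at most $r$ candidate vectors at a time, which takes $O(r^2kL)=O(drL)$ bits. Evaluating a determinant by its Leibniz expansion and maintaining the gcd takes a further $O(rkL)$ bits. ∎

## Appendix E. Proofs of the Consequences

**Lemma E.1 (Rounding).** Suppose $\|A\|_2\le2$, $\|A^{-1}\|_2\le\kappa$ and $\|g\|_2\le1$. Let $s\ge1$, and let $B,c$ be integral with
$$\|B/s-A\|_2,\ \|c/s-g\|_2\le\zeta:=\frac{\varepsilon}{8d\kappa^2}.$$
Then Theorem 5.1 applies with word length $O(\log(sd\kappa/\varepsilon))$. It yields $A^{-1}g$ and $\ln|\det A|$, each to within $\varepsilon$.

*Proof.* We have $\|(B/s)^{-1}\|_2\le2\kappa$. Hence
$$\|B^{-1}c-A^{-1}g\|_2\le2\kappa(\zeta+\kappa\zeta)\le\varepsilon/2,$$
$$\big|\ln|\det(B/s)|-\ln|\det A|\big|\le2d\kappa\zeta\le\varepsilon/4.$$
Let $p$ be the least power of two above $2^{10}sd\kappa/\varepsilon$. Then Assumption 3.1 holds, and the additional error is at most $\sqrt d/p\le\varepsilon/2$. ∎

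*Proof of Theorem 5.2.* Let $\hat a_i=\operatorname{round}(2^ma_i)$ and $s=N4^m$. Put
$$B=\sum_i\hat a_i\hat a_i^\top+\operatorname{round}(s\mu)I,\qquad c=\operatorname{round}(sg).$$
Both errors in Lemma E.1 are at most $3\sqrt d\,2^{-m}$ once $2^m\ge\sqrt d$. So $m=O(\log(d\kappa/\varepsilon))$ suffices.

The rounding is the same in every pass. One pass therefore computes $BX$ exactly in $O(drL)$ bits, by accumulating the terms $\hat a_i(\hat a_i^\top X)$. Apply Theorem 5.1 with $r=\Theta(\min\{d,S/(dL)\})$. ∎

*Proof of Theorem 5.3.* For (a), take $s=2^m$ with $m=O(L)$ large enough. Store $c=\operatorname{round}(-s\nabla f(0))$. Define column $j$ of $B$ as $\operatorname{round}(s\nabla f(e_j))+c$. Each entry of $B/s-F$ is at most $1/s$ in absolute value, so Lemma E.1 applies.

A product $BX$ is accumulated column by column with $d$ queries. The total is $O(d^2/r)$ queries. Choose $r$ as in the previous proof.

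For (b), take $B=2^mF$, $c=2^mg=-2^m\nabla f(0)$ and $r=16$. Since $Bx=2^m\nabla f(x)+c$, each of the $O(d)$ products costs $16$ queries. ∎

*Proof of Proposition 5.4.* Take $k=k_0+a$ with $a=\lceil3r/L\rceil$. Since $r^2\le dL$, we still have $k=O(d/r)$. The sketch gives an explicit basis of the lattice
$$\big\{(p^{-k-1}y,\ p^{-2k-36}z):y\in\mathbb Z^r,\ z\in\mathbb Z^{2r},\ z\equiv\bar Zy\!\!\pmod{p^K}\big\}\subset\mathbb R^{3r}.$$
By Theorems 4.2(d) and 4.3, this lattice has a point within $p^{-a}\le2^{-3r}$ of $(p^5e_1,0)$ in every coordinate.

Theorem A.2 finds a point within Euclidean distance $2^{3r/2}\sqrt{3r}\,2^{-3r}\le1$ of that target. Its vector $y$ meets the requirements of Step 3. Steps 1, 2, 4 and 5 take polynomial time. ∎

*Proof of Corollary 5.5.* We use shift-and-invert iteration, as in [22]. Let $\lambda=\lambda_{\max}(F)\le1$. Draw a random unit vector $x_0$. With probability at least $0.99$, its overlap with a fixed leading eigenvector is at least $\theta=1/(100\sqrt d)$.

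Maintain a shift $u\le2$, initially $2$, with $\gamma=u-\lambda\ge\varepsilon/4$. The proof of Theorem 5.2 also applies to $A=uI-F$, for which $\|A^{-1}\|_2\le4/\varepsilon$. One extra pass evaluates a residual. Hence $O(L)$ attempts give a solve whose error and failure probability are at most $\eta=(\varepsilon/d)^C$.

Run $t=O(\log(d/\varepsilon))$ steps of inverse iteration from $x_0$. Since $\|\gamma A^{-1}\|_2=1$, the result is proportional to $(\gamma A^{-1})^tx_0$ plus an error of length $O(t\eta)$. The exact vector has length at least $\theta$. Its component on eigenvalues of $A$ above $3\gamma/2$ has length at most $(2/3)^t$. For large enough constants, the normalized result $v$ thus satisfies $v^\top Av\le7\gamma/4$.

One more pass gives a number $\nu$ with $\gamma\le v^\top Av\le\nu\le2\gamma$. If $\nu\le\varepsilon$, output $v$, since $v^\top Fv\ge u-\nu\ge\lambda-\varepsilon$. Otherwise replace $u$ by $u-\nu/4$. The new gap lies in $[\gamma/2,3\gamma/4]$ and exceeds $\varepsilon/4$.

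The process stops after $O(\log(1/\varepsilon))$ stages and $O(L^3)$ solver calls. A union bound gives the success probability. ∎

## Appendix F. Proof of Theorem 6.1

Choose a prime $\ell\in[\varepsilon^{-1/12}/2,\ \varepsilon^{-1/12}]$. Put $n=\binom d2$ and $\eta=1/(32d^4\ell^3)$. The hypothesis on $\varepsilon$ gives $\varepsilon\le\eta^2/8$ and $\log\ell=\Omega(\log(1/\varepsilon))$.

**Reduction.** Alice holds $\alpha\in\{0,\dots,\ell-1\}^n$, and Bob holds $\beta$ in the same set. Let $H_\alpha$ and $H_\beta$ be the symmetric matrices with zero diagonal and these upper-triangular entries.

Alice streams the rows of $(I/2+\eta H_\alpha)^{1/2}$, and Bob streams those of $(I/2+\eta H_\beta)^{1/2}$. Every row has squared length $1/2$. With $H=H_\alpha+H_\beta$,
$$F=\frac{I+\eta H}{2d}\succeq\frac I{4d}.$$
We have $\operatorname{tr}H=0$ and $\|H\|_2\le2d\ell$. Also $|\ln(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le\frac12$. Therefore
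$$\Big|\ln\det(I+\eta H)+\eta^2\|\alpha+\beta\|_2^2\Big|\le d(2d\ell\eta)^3=\eta^2/4.$$
An $\varepsilon$-accurate output thus determines the integer $\|\alpha+\beta\|_2^2$.

The players simulate the algorithm by exchanging its memory state, and Alice also sends $\|\alpha\|_2^2$. Bob then announces $\langle\alpha,\beta\rangle\bmod\ell$. The transcript has at most $b=2PS+O(\log(d\ell))$ bits.

**Discrepancy.** Fix the random bits so that the announced value $o$ is correct on at least $2/3$ of all input pairs. Put $\psi(t)=e^{2\pi it/\ell}$. For uniform inputs,
$$\operatorname{Re}\,\mathbb E\,\psi(\langle\alpha,\beta\rangle-o)\ge\tfrac13.$$
The inputs giving any one transcript form a rectangle on which $o$ is constant. The matrix $\big(\psi(\langle\alpha,\beta\rangle)\big)_{\alpha,\beta}$ has spectral norm $\ell^{n/2}$. So each rectangle contributes at most $\ell^{-n/2}$ to the expectation in absolute value.

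It follows that $2^b\ge\ell^{n/2}/3$, and hence $PS=\Omega(d^2\log(1/\varepsilon))$. For these parameters, Theorem 5.2 has $L=O(\log(1/\varepsilon))$ and gives the matching upper bound. ∎
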